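# The Price of Batching in Optimistic Online Caching with Noisy Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how the batch size limits the regret of an optimistic cache. A cache holding $k\le N/2$ of $N$ unit-cost files serves $T$ batches of $R$ requests, fixed in advance by an adversary. Before each batch it receives a prediction in which every request is independently kept with a known probability $0<q\le0.9$, and is otherwise replaced by a uniformly random file. Faticanti and Neglia evaluate their batched policies with this predictor, under which their regret bounds grow at least as $\sqrt{RT}$. We prove that, for all $T\ge q^{-2}\max\{1,k/R\}$, the minimax expected regret is
$$\frac kq+\sqrt{\frac{kR}{q}}+\frac kq\sqrt{\frac RN\ln\frac{eN}{k}}$$
up to logarithmic factors that do not involve $T$. The formula is exact up to universal constants once $R$ exceeds $\min\{N,k/q\}$ by logarithmic factors. The matching policy adds noise to the prediction so that, for files that are not too heavily requested, the total error no longer depends on the requests.

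## 1. Introduction

Online learning gives caching policies that compete with the best static cache on every request sequence [2, 3]. Two refinements bring them closer to practice. *Optimistic* policies use predictions of the next requests [4, 5], and *batched* policies save computation by updating the cache once every $R$ requests [6].

Faticanti and Neglia [1] combined the two. They analysed two policies, Optimistic Bipartite Caching (OBC) and Per-Coordinate Optimistic Caching (PCOC), and asked how the batch size should be selected. They studied this question through upper bounds on the regret. For Poisson requests and a predictor of the mean demand, their bound does not depend on the batch size.

Most of their experiments use a different predictor, called *Type 3*, which reports each request correctly with a fixed probability. Its errors accumulate at a constant rate, so both regret bounds grow with the square root of the total number of requests. We determine how far these guarantees can be improved for this predictor, and what batching really costs.

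We assume unit costs, independent prediction errors of known rate, and $k\le N/2$. Our contributions are as follows.

*1)* For $q\le0.9$ and $T\ge q^{-2}\max\{1,k/R\}$, we prove a lower bound for every policy. It grows as $\sqrt R$ (Theorem 5.1).

*2)* We construct a policy, Top-Up Caching (TUC), that matches this bound uniformly in $T$. The match is up to universal constants for large batches, and up to logarithmic factors for all batch sizes (Theorem 5.2 and Corollary 1).

*3)* We show on a two-file example that OBC and PCOC themselves, and not only their bounds, have regret growing as $\sqrt{RT}$ whenever $q<1$ (Theorem 5.6).

*4)* In the range of the lower bound, we identify $\min\{N,k/q\}$ as the batch size at which batching starts to cost regret, up to logarithmic factors.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes TUC, Section 5 contains the bounds and their proofs, and Section 6 concludes.

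## 2. Related Work

Paschos et al. [2] formulated caching as online convex optimization. Bhattacharjee et al. [3] proved an $\Omega(\sqrt{kT})$ lower bound by a balls-into-bins argument, and Si Salem et al. [6] studied batches without predictions. OBC originates in [4], and PCOC builds on [7].

Mhaisen et al. [5] gave a lower bound for optimistic caching with single requests. Their proof uses predictions that are independent of the requests, so it does not apply to an informative predictor. Our lower bound also starts from balls and bins, but must control what a noisy batch reveals about each request.

It is known that advance information can remove the dependence on the horizon. Bhaskara et al. [8] obtain bounded regret from one exact comparison of two actions per round. Russo et al. [9] give tight rates for a limited number of best-action queries, and Di Gregorio et al. [10] consider noisy probes. Jia et al. [11] show that stochastic side information can make regret negative when it is stronger than the experts.

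In our model, an argument in the spirit of [8, 9] easily gives bounded regret, but with a *linear* dependence on $R$ (Lemma 5.5). The subject of this paper is the optimal dependence on $R$, jointly with $k$, $N$ and $q$. To our knowledge, it was not known.

Our upper bound uses the be-the-perturbed-leader argument of Kalai and Vempala [12], in the potential form of [13]. That argument needs a perturbation whose law is fixed, whereas the prediction error depends on the batch. We remove this dependence with a coupling based on the stack representation of random walks of Diaconis and Fulton [14]. Ben Mazziane et al. [15] also combine perturbed leaders with noisy counts, but their noise affects past requests.

## 3. System Description and Problem Formulation

### 3.1 System Model

We use the model of [1] with unit costs and a catalog of $N$ files.

**Cache State.** The capacity is an integer $1\le k\le N/2$. The state in slot $t$ is a vector $x_t$ in $\mathcal X=\{x\in[0,1]^N:\sum_ix_i=k\}$.

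**Cache Updates.** Slot $t$ contains $R$ requests, described by their counts $r_t\in\mathbb N^N$. A file may be requested any number of times in a batch. The sequence is fixed in advance, and $r_t$ is revealed after $x_t$ is chosen.

**Cost Function.** The cache pays for its misses, namely $R-\langle r_t,x_t\rangle$.

**Predictions.** Before choosing $x_t$, the cache sees a count vector $\tilde r_t$. To form it, each request is independently *kept* with probability $q\in(0,1]$, and otherwise *replaced* by a uniformly random file. The policy knows $q$. This is the Type 3 predictor of [1, 5], applied independently to each request. A probability $\pi>1/N$ of a correct report corresponds to $q=(N\pi-1)/(N-1)$.

### 3.2 Online Caching Problem

Let $\operatorname{top}(y)=\max_{x\in\mathcal X}\langle x,y\rangle$ be the sum of the $k$ largest entries of $y$, and let $r_{1:t}=\sum_{s\le t}r_s$. The regret of a possibly randomized policy $\mathcal A$ and the minimax regret are
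$$\mathcal R_T(\mathcal A)=\sup_{r_1,\dots,r_T}\Big\{\operatorname{top}(r_{1:T})-\mathbb E\sum_{t=1}^T\langle r_t,x_t\rangle\Big\},\qquad V_T=\inf_{\mathcal A}\mathcal R_T(\mathcal A).$$
Sampling a set of $k$ files with marginals $x_t$ preserves the expected cost. Our bounds on $V_T$ therefore also hold for whole-file caching.

We write
$$L=\ln(eN/k),\qquad Q=eNR/q,\qquad\Lambda=\ln Q\ge L,$$
and $y(S)=\sum_{i\in S}y_i$. The symbols $c,C$ denote positive universal constants that may change from line to line.

## 4. Optimistic Caching with Top-Up

Suppose the cache could observe $r_t+Z$, where the law of $Z$ is fixed. Storing the leaders of $r_{1:t}+Z$ would then cost only the size of one perturbation over the whole horizon [12]. The natural estimate $\tilde r_t/q$ is not of this form, because popular files have noisier counts. TUC compensates by adding more noise to files with smaller predicted counts.

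Let $K$ be a sufficiently large universal constant, and set
$$m_0=\lceil K(R/N+\Lambda)\rceil,\qquad\bar m=Nm_0,\qquad B=3\bar m/q,\qquad\omega=1/(NB).$$
The policy maintains an integer *level* $m\in[m_0,\bar m]$. Within a slot we write $y=r_{1:t-1}$, $r=r_t$ and $\tilde r=\tilde r_t$.

### 4.1 The Topped-Up Estimate

For each file $j$ and each integer $l$ with $\tilde r_j<l\le\bar m$, draw an independent geometric variable $\gamma_{j,l}\in\{1,2,\dots\}$ of mean $1/q$. There are exactly $N\bar m-R$ of them. Put
$$J=\sum_{j,l}\gamma_{j,l}-J_0,\qquad J_0=\lfloor(N\bar m-R-\bar m)/q\rfloor,$$
so that $\bar m/q\le\mathbb EJ<\bar m/q+1$. Throw $J^+=\max\{J,0\}$ balls uniformly on the files, and let $H_j$ be the number landing on $j$. The estimate is
$$\hat r_j=\frac{\tilde r_j}{q}-\sum_{\tilde r_j<l\le m}\Big(\gamma_{j,l}-\frac1q\Big)+H_j-\mu,\qquad\mu=\frac{\mathbb EJ+R(1-q)/q}{N}.\tag{1}$$
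It can be sampled with $O(N)$ binomial and negative binomial draws.

### 4.2 Top-Up Caching (TUC)

Let $y_{(i)}$ be the $i$-th largest entry of $y$. Define the *locked* files, the *contenders* and the number of free positions by
$$I=\{i:y_i>y_{(k+1)}+B\},\qquad\mathcal C=\{i:y_{(k)}-B\le y_i\le y_{(k+1)}+B\},\qquad\kappa=k-|I|.$$
If $\mathcal C$ is empty, then $\kappa=0$. Otherwise the files of ranks $k$ and $k+1$ are contenders, and $1\le\kappa<|\mathcal C|$. A slot is *active* if $r$ is not constant on $\mathcal C$.

A small part of the cache follows an auxiliary state, which pays for the rare failures of (1). Let $\phi_i=1/(1+e^{(\theta-y_i)/B})$, with $\theta$ chosen so that $\sum_i\phi_i=k$. Let $v_i=\phi_i(1-\phi_i)$ and
$$x_i^\circ=\phi_i+\frac{v_i}{R}\Big(\tilde r_i-\frac{\sum_jv_j\tilde r_j}{\sum_jv_j}\Big).\tag{2}$$
The corrections sum to zero and have size at most $v_i\le\min\{\phi_i,1-\phi_i\}$, so $x^\circ\in\mathcal X$.

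**Algorithm 1 (TUC).** Start with $m=m_0$. In each slot:

1. Receive $\tilde r$ and draw $\hat r$ by (1).
2. Let $S$ be the $\kappa$ contenders with the largest $y_i+\hat r_i$. Let $P$ be the $\kappa$ contenders with the largest $\tilde r_i$.
3. Pair $P\setminus S$ with $S\setminus P$ arbitrarily. For each pair $(i,j)$ with $i\in P$, replace $j$ by $i$ in $S$ if $\tilde r_i\ge2\tilde r_j+m/100$. Call the result $S'$.
4. Use the state $x_t=(1-\omega)\mathbf 1_{I\cup S'}+\omega x^\circ$, and observe $r$.
5. If the slot is active, let $\rho$ be the $\kappa$-th largest value of $r$ on $\mathcal C$. Double $m$ as long as $m<20q\rho$.

The level depends only on the true requests. It never exceeds $\max\{m_0,40R\}\le\bar m$.

## 5. Performance Analysis

Here we prove the lower and upper bounds, and then compare them. For a random variable $Y$, let $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. We use two standard forms of Bernstein's inequality [16, Ch. 2]. For $p\ge2$,
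$$\|Y-\mathbb EY\|_p\le\begin{cases}C(\sqrt{p\,\mathbb EY}+p)&\text{for a sum of independent Bernoulli variables,}\\ C(\sqrt{pn}+p)/q&\text{for a sum of $n$ independent geometric variables of mean }1/q.\end{cases}\tag{3}$$
For a random vector $Y\in\mathbb R^N$, Hölder's inequality with $p=2L$ gives
$$\mathbb E\operatorname{top}(Y)\le k^{1-1/p}\Big(\sum_j\mathbb E|Y_j|^p\Big)^{1/p}\le2k\max_j\|Y_j\|_{2L}.\tag{4}$$

### 5.1 Lower bound for every policy

**Theorem 5.1.** *Let $q\le0.9$ and $T\ge q^{-2}\max\{1,k/R\}$. Then*
$$V_T\ge c\Big(\frac kq+\sqrt{\frac{kR}q}\Big).$$
*If also $R\ge C_0NL$, for a universal constant $C_0$, then $V_T\ge c\,\frac kq\sqrt{RL/N}$.*

*Proof.* We hide random requests among fixed ones, whose prediction errors mask them.

**The instance.** Take $2k\le n\le N$, let $\ell=\ln(en/k)$, and take $M\ge4n\ell$. Each batch contains $a$ *fixed* requests for each of the first $n$ files. Its other $R'=R-na$ requests are *random*: independent and uniform on those files.

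If $R<4n$, set $a=0$. Otherwise let $a$ be the least integer with $R'\le\min\{R/2,M\}$. In the latter case, $a\ge R/(2n)$ and $R'\ge\min\{R/4,M/2\}$.

Use $T'=\lceil M/(2R')\rceil\le\lceil2M/R\rceil$ such batches. They contain $M'\in[M/2,3M/2]$ random requests. In any later slot, request only one file of the optimal static cache; this cannot decrease the regret. It suffices to bound the regret on average over this random sequence.

**The static optimum.** Let $f(s)$ be the expected sum of the $k$ largest loads when $s$ balls are thrown into $n$ bins, minus $ks/n$. This function is nonnegative, nondecreasing and subadditive. Hence $f(s)\le(1+s/M')f(M')$. Averaging over a Poisson variable $s$ of mean $M'$, and taking the best bin in each of $k$ groups of $g=\lfloor n/k\rfloor\ge2$ bins, gives
$$2f(M')\ge k\big(\mathbb E\max_{i\le g}Y_i-\lambda\big)\ge k\,\mathbb E\big(\max_{2\le i\le g}Y_i-\lambda\big)^+.$$
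Here the $Y_i$ are independent Poisson variables of mean $\lambda=M'/n\ge2\ell$. The last step is Jensen's inequality in $Y_1$.

By Stirling's formula, $\Pr(Y_i\ge\lambda+z\sqrt\lambda)\ge ce^{-Cz^2}$ for $0\le z\le\sqrt\lambda$, where we may take $C\ge1$. For $z^2=(\ln g)/C$ this probability is at least $c/g$. Thus $f(M')\ge c_1k\sqrt{M\ell/n}$ for a universal $c_1\in(0,1]$.

Suppose each random request is a hit with probability at most $k/n+\eta$. The fixed requests give a policy at most $ka$ hits per slot, which the optimum also gets. The expected regret is therefore at least $c_1k\sqrt{M\ell/n}-\frac32M\eta$. Choosing
$$M=\frac{c_1^2k^2\ell}{9n\eta^2}\qquad\text{gives}\qquad V_T\ge\frac{c_1^2k^2\ell}{6n\eta}.\tag{5}$$
This choice is admissible if $\eta\le c_1k/(6n)$ and $2M\le RT$.

**The value of the prediction.** We now bound $\eta$, uniformly in $M$. Condition on the past and on the policy's randomness, so that the state is a function $x(\tilde r)$. Fix one random request, and let $W$ be the predicted counts of the other $R-1$ requests. If the request is replaced, its hit probability is at most $k/n$. If it is kept, its hit probability is
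$$\frac1n\sum_{i\le n}\mathbb E\,x_i(W+\mathbf e_i),\tag{6}$$
where $\mathbf e_i$ is the $i$-th unit vector.

*First bound.* Take $n=2k$. Expression (6) is at most $k/n+\max_id_{\rm TV}(W+\mathbf e_i,W+\mathbf e_1)$.

Let $U$ count the kept fixed requests. Its first $n$ entries are independent $\mathrm{Bin}(a,q)$ variables. We obtain $W+\mathbf e_i$ from $U+\mathbf e_i$ by adding $na+1-\sum_j(U+\mathbf e_i)_j$ uniform reports and the reports of the other random requests. This operation does not depend on $i$. For $R\ge8k$, unimodality of the binomial law thus gives
$$d_{\rm TV}(W+\mathbf e_i,W+\mathbf e_1)\le2d_{\rm TV}(U_1,U_1+1)=2\max_b\Pr(U_1=b)\le C\sqrt{k/(qR)}.$$
For $R<8k$ the final bound is trivial. Since the distance is also at most $1$, we may take $\eta=C\min\{q,\sqrt{qk/R}\}$ with $C\ge1$. Then $2M\le\max\{k/q^2,R/q\}\le RT$, and (5) proves the first bound if $\eta\le c_1/12$.

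If $\eta>c_1/12$, then $q\ge c$ and $R\le Ck$, so we only need $V_T\ge ck$. For $k\ge2$, let the first $k-1$ requests be independent and uniform on the catalog, and let all others be for file 1. The optimum has no misses, while each of these $k-1$ requests is missed with probability at least $(1-q)/2$. For $k=1$, let all requests be for one uniformly chosen file. The first batch is entirely replaced with probability at least $10^{-R}\ge c$, and the policy then misses with probability at least $1/2$.

*Second bound.* Take $n=N$. Condition on the counts $w$ of the other kept requests, and let $D-1$ be the number of replaced ones. Now let $U$ be the loads of $D$ uniform balls on the catalog. The loads of $D-1$ uniform balls, plus $\mathbf e_i$, have density $NU_i/D$ with respect to the law of $U$. Hence, by (3) and (4), expression (6) equals
$$\frac{\mathbb E\langle x(w+U),U\rangle}{D}\le\frac{\mathbb E\operatorname{top}(U)}D\le\frac kN+Ck\Big(\sqrt{\frac{L}{DN}}+\frac LD\Big).$$
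Since $D-1\sim\mathrm{Bin}(R-1,1-q)$, we have $\mathbb E[1/D]\le10/R$. For $R\ge NL$ we may therefore take $\eta=Cqk\sqrt{L/(RN)}$ with $C\ge1$. Then $2M\le R/q^2\le RT$, and $\eta\le c_1k/(6N)$ if $C_0$ is large enough. Now (5) gives the second bound. ∎

### 5.2 Regret bound of TUC

**Theorem 5.2.** *For every $q\in(0,1]$, every $R$ and every $T$,*
$$\mathcal R_T(\mathrm{TUC})\le C\Big(\sqrt{\frac{kR}q}+\frac kq\sqrt{L\Big(\frac RN+\Lambda\Big)}\Big).$$

The proof uses three lemmas, whose constants $C$ do not depend on $K$. Set $\delta=10^{-4}$, $\varepsilon=4NQ^{-\sqrt K}$ and $h=m/q$. The first lemma says that (1) behaves as the true batch plus a fixed noise, except on files with more than $h/2$ requests.

**Lemma 5.3.** *Let $K$ be large enough, and fix a level $m$ and a batch $r$. Jointly with $(\tilde r,\hat r)$ one can construct random vectors $\zeta,d$ and an event $\mathcal E$ of probability at least $1-\varepsilon$ with the following properties.*

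*(i) The law of $\zeta$ depends on $m$ but not on $r$. Also $\mathbb E\zeta=0$, $|\zeta_j|\le2\delta h$, and $\|\zeta_j\|_p\le C\sqrt{ph/q}$ for $2\le p\le m_0$.*

*(ii) $\|d_j\|_4\le C\sqrt{(h+r_j)/q}$.*

*(iii) On $\mathcal E$, all entries of $\hat r-(r+\zeta+d)$ are equal, and for every $j$,*
$$|\tilde r_j/q-r_j|\le\delta(h+r_j),\qquad|d_j|\le5\delta r_j,\qquad d_j=0\ \text{ if }r_j\le h/2.$$

*Proof.* **The coupling.** Give each file an infinite list of independent coins with heads probability $q$. Let $\Gamma_{j,1},\Gamma_{j,2},\dots$ be the successive waiting times for heads in list $j$. Take also one common list of independent uniform files.

Process the requests one at a time. Each starts at its true file and reads the next unread coin there. On heads it stops and is reported at that file. On tails it moves to the next unread file of the common list and repeats. The report is thus the true file with probability $q$, and otherwise uniform. This generates $\tilde r$ with the correct law.

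After all requests have stopped, the unread parts of the lists have their original law and are independent of what was read. We may therefore use the waiting times in the unread coins as the $\gamma_{j,l}$, and the unread common entries as the balls in (1).

Let $n_j$ be the number of coins read at $j$, and let $U$ be the number of common entries read. File $j$ occurs $n_j-r_j$ times among these $U$ entries, so $\sum_jn_j=R+U$. Exactly $\tilde r_j$ heads were read at $j$. Hence
$$\sum_{\tilde r_j<l\le s}\gamma_{j,l}=\sum_{l\le s}\Gamma_{j,l}-n_j\qquad(\tilde r_j<s\le\bar m).\tag{7}$$
Define $J^*=\sum_j\sum_{l\le\bar m}\Gamma_{j,l}-R-J_0$, whose mean is $N\mu$. Let $H_j^*$ count the occurrences of $j$ in the first $(J^*)^+$ common entries, and put
$$Z_j=-\sum_{l\le m}(\Gamma_{j,l}-1/q)+H_j^*-\mu.$$
The vector $Z$ is exchangeable and is a function of the lists alone.

Since $\bar m>R$, identity (7) with $s=\bar m$ gives $J=J^*-U$. If $J\ge0$, it follows that $H_j=H_j^*-(n_j-r_j)$. Substituting this and (7) into (1), the terms $n_j$ cancel:
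$$\hat r_j=r_j+Z_j\qquad\text{whenever }J\ge0\text{ and }\tilde r_j<m.\tag{8}$$

**Moments.** Let $2\le p\le m_0$. The variable $J$ involves at most $N^2m_0$ geometric variables. By (3), $\|J-\mathbb EJ\|_p\le CN\sqrt{pm_0}/q$, and so $\|J^+/N\|_p\le Cm_0/q$. Applying (3) conditionally on $J$ then gives $\|H_j-\mathbb EJ/N\|_p\le C\sqrt{pm_0}/q$. The same argument bounds $H_j^*-\mu$.

Moreover, $\tilde r_j$ is a sum of independent Bernoulli variables with mean $qr_j+(1-q)R/N$. It follows that
$$\|Z_j\|_p\le C\sqrt{ph/q},\qquad\|(\tilde r_j-\mathbb E\tilde r_j)/q\|_p+\|\hat r_j-r_j\|_p\le C\sqrt{p(h+r_j)/q}.$$

Apply Markov's inequality with $p=\sqrt K\Lambda\le m_0/\sqrt K$, at $e$ times these bounds and the bound for $J$. Note that $0\le\mathbb E\tilde r_j/q-r_j\le h/K$. For large $K$, outside an event of probability at most $(3N+1)e^{-p}\le\varepsilon$, we have $J\ge0$ and, for all $j$,
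$$|Z_j|\le\delta h,\qquad|\hat r_j-r_j|\le\delta(h+r_j),\qquad|\tilde r_j/q-r_j|\le\delta(h+r_j).$$
Call this event $\mathcal E$, and put $d=\hat r-r-Z$. If $\max_j|Z_j|\le\delta h$, let $\zeta_j=Z_j-\frac1N\sum_iZ_i$; otherwise let $\zeta=0$. Exchangeability gives $\mathbb E\zeta=0$, and the rest of (i) and (ii) follows from the moment bounds.

On $\mathcal E$, the inequality $r_j\le h/2$ implies $\tilde r_j<m$, so $d_j=0$ by (8). If $r_j>h/2$, then $|d_j|\le\delta(2h+r_j)\le5\delta r_j$. This proves (iii). ∎

Define the potential $\Phi_h(y)=\mathbb E\operatorname{top}(y+\zeta)$, and let $h_0=m_0/q$. By Jensen's inequality and (4),
$$\Phi_h(y)\ge\operatorname{top}(y),\qquad\Phi_{h_0}(0)\le C\frac kq\sqrt{Lm_0}.\tag{9}$$
The next lemma shows that the swaps pay for the heavily requested files, and for much of the cost of raising the level.

**Lemma 5.4.** *Let $h$ and $h'$ be the values of $m/q$ before and after a slot, and let*
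$$\Xi=\Phi_{h'}(y+r)-\Phi_h(y)-\mathbb E\,r(I\cup S').$$
*If the slot is not active, $\Xi=0$. If it is active and $h'=h$, then $\Xi\le\varepsilon NB$. If $h'>h$, then with $z=kh'/R$,*
$$\Xi\le\varepsilon NB+C\sqrt{kR/q}\,\min\{z^{1/4},z^{-1/2}\}.$$

*Proof.* Take $\zeta,d,\mathcal E$ from Lemma 5.3. Let $\zeta'=\zeta$ if $h'=h$. Otherwise let $\zeta'$ be an independent noise vector for the new level.

If we add to $y$ a vector whose entries differ by at most $B$, every best set of $k$ files contains $I$ and lies in $I\cup\mathcal C$. This applies to $\zeta$ and to $r+\zeta'$. Write $\operatorname{top}_{\mathcal C}$ for the sum of the $\kappa$ largest entries on $\mathcal C$. Since the noises have mean zero, $\Xi=\mathbb E\xi$, where
$$\xi=\operatorname{top}_{\mathcal C}(y+r+\zeta')-\operatorname{top}_{\mathcal C}(y+\zeta)-r(S').$$
If the slot is not active, $\xi=0$. In all cases $\xi\le R+4\delta\kappa h'\le NB$, so the complement of $\mathcal E$ contributes at most $\varepsilon NB$. From now on the slot is active and $\mathcal E$ holds.

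**Gain from the swaps.** Let $u=\tilde r/q$, and let $\hat\rho$ be its $\kappa$-th largest value on $\mathcal C$. By (iii), $|\hat\rho-\rho|\le\delta(h+\rho)$. We always have $\rho\le h'/20$, so $\hat\rho\le0.06h'$. Three facts follow.

(a) A swap of $j$ for $i$ requires $u_i\ge2u_j+h/100$. By (iii), this implies $r_j\le0.6r_i$, so the swap gains at least $0.4r_i$ hits.

(b) A contender $i\notin S$ with $r_i>h'/2$ has $u_i\ge0.49h'$, so it lies in $P$. Its partner has $u_j\le0.06h'$, so the swap is made.

(c) Suppose $h'>h$, so that $h<20\rho$ and $h'<40\rho$. A file $j\in S$ with $r_j\le\rho/4$ has $u_j\le0.26\rho<0.99\rho\le\hat\rho$, so it is not in $P$. Its partner has $u_i\ge0.99\rho$, so the swap is made. As $r_i\ge0.98\rho$, the gain is at least $\rho/3$.

Averaging the two resulting bounds on the total gain $G=r(S')-r(S)$ gives
$$G\ge0.2\sum_{i\in\mathcal C\setminus S:\ r_i>h'/2}r_i\ +\ \mathbf 1\{h'>h\}\,\frac\rho6\,\big|\{j\in S:r_j\le\rho/4\}\big|.\tag{10}$$

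**An exchange argument.** Let $A$ attain $\operatorname{top}_{\mathcal C}(y+r+\zeta')$, and let $w=y+\zeta$. Choose a bijection $s:A\to S$ that fixes each element of $A\cap S$. Selecting the better file in each pair shows that $\operatorname{top}_{\mathcal C}(w)\ge\sum_{i\in A}\max\{w_i,w_{s(i)}\}$. Therefore
$$\xi\le\sum_{i\in A}(\zeta_i'-\zeta_i+\Delta_i)-G,\qquad\Delta_i=w_i+r_i-\max\{w_i,w_{s(i)}\}-r_{s(i)}.\tag{11}$$
We have $\Delta_i=0$ on $A\cap S$. Since $S$ is a best set of contenders for $w+r+d$,
$$\Delta_i\le\min\{r_i-r_{s(i)},\ d_{s(i)}-d_i\}.\tag{12}$$
A positive $\Delta_i$ thus requires $r_{s(i)}<r_i$. By (iii), $\Delta_i\le10\delta r_i$ always, and $\Delta_i\le0$ if $r_i\le h/2$.

The first term of (10) covers all $\Delta_i$ with $r_i>h'/2$. If $h'=h$, this proves $\xi\le0$.

**Raising the level.** Let $h'>h$. Then $|\zeta_i'-\zeta_i|\le120\delta\rho$. For $r_i\le\rho/8$, the summand in (11) is at most $0.013\rho$. By (12), it is negative if $r_{s(i)}>\rho/4$. The second term of (10) therefore covers all these summands.

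For $\rho/8<r_i\le h'/2$, a positive $\Delta_i$ is at most $|d_i|+|d_{s(i)}|$, and both files have at most $h'/2$ requests. Collecting the remaining terms gives $\xi\le\sum_{j\in A\cup S}Y_j$, where
$$Y_j=|\zeta_j'-\zeta_j|\,\mathbf 1\{r_j>\rho/8\}+|d_j|\,\mathbf 1\{h/2<r_j\le h'/2\}.$$
At most $8R/\rho$ files have $r_j>\rho/8$. By (i) and (ii),
$$\sum_j\mathbb EY_j^4\le C\frac R\rho\Big(\frac{h'}q\Big)^2+C\sum_{j:\,r_j\le h'}\Big(\frac{r_j}q\Big)^2\le\frac{CRh'}{q^2}.$$
Hölder's inequality now gives $\mathbb E[\xi\mathbf 1_{\mathcal E}]\le(2\kappa)^{3/4}(CRh'/q^2)^{1/4}$. Finally $\kappa\rho\le R$, so $\kappa\le\min\{k,40R/h'\}$. Substituting proves the claim. ∎

The error $\varepsilon NB$ is small, but it recurs in every active slot. The auxiliary state cancels it. Let $\mathsf H$ be the binary entropy in nats, and define
$$F(y)=\max_{x\in\mathcal X}\Big\{\langle x,y\rangle+B\sum_i\mathsf H(x_i)\Big\}=\min_\theta\Big\{k\theta+B\sum_i\ln\big(1+e^{(y_i-\theta)/B}\big)\Big\}.$$
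The equality is Lagrange duality, and the optima are the $\phi$ and $\theta$ of Section 4.2. Clearly $F\ge\operatorname{top}$ and $F(0)\le NB$.

**Lemma 5.5.** *In every slot,*
$$\mathbb E\langle x^\circ,r\rangle\ge F(y+r)-F(y)+\frac{\mathbf 1\{\text{the slot is active}\}}{8Q}.$$

*Proof.* Let $\bar r=\sum_iv_ir_i/\sum_iv_i$ and $W=\sum_iv_i(r_i-\bar r)^2$. By (2), $\mathbb E\langle x^\circ,r\rangle=\langle\phi,r\rangle+qW/R$.

Use $\theta+\bar r$ in the minimum defining $F(y+r)$. Since $B\ge2R/q$, each exponent changes by at most $1/2$. Over such an interval, the second derivative of $\ln(1+e^z)$ changes by a factor of at most $e^{1/2}<2$. Taylor's formula gives
$$F(y+r)-F(y)\le\langle\phi,r\rangle+W/B.$$
The surplus is therefore at least $qW/(2R)$.

From $\sum_i\phi_i=k$ we get $\phi_{(k)}\ge1/N$ and $1-\phi_{(k+1)}\ge1/N$. The logarithm of the logistic function is increasing and 1-Lipschitz. Hence each contender has $\min\{\phi_i,1-\phi_i\}\ge1/(eN)$, and so $v_i\ge1/(2eN)$. In an active slot, two contenders have counts that differ by at least one. Thus $W\ge1/(4eN)$, and the surplus is at least $1/(8Q)$. ∎

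If (2) is used alone with $B=2R/q$, the same proof bounds its regret by $F(0)\le2kRL/q$. This is the bound linear in $R$ mentioned in Section 2.

*Proof of Theorem 5.2.* Sum Lemma 5.4 with weight $1-\omega$ and Lemma 5.5 with weight $\omega$ over all slots. Both potentials telescope, and both end at or above $\operatorname{top}(r_{1:T})$.

The value of $z$ at least doubles from one increase of the level to the next. Hence the terms $\min\{z^{1/4},z^{-1/2}\}$ have a bounded sum. If $T_a$ slots are active, the regret is at most
$$\Phi_{h_0}(0)+\omega F(0)+C\sqrt{kR/q}+T_a\Big(\varepsilon NB-\frac{\omega}{8Q}\Big).$$
Since $NB\le9KQ^3$ and $Q\ge e$, we have $8Q\varepsilon(NB)^2\le CK^2Q^{8-\sqrt K}\le1$ for a large universal $K$. The last term is then nonpositive. We conclude with (9) and $\omega F(0)\le1$. ∎

### 5.3 Comparison between the regret bounds

Let
$$\Psi=\frac kq+\sqrt{\frac{kR}q}+\frac kq\sqrt{\frac{RL}N}.$$

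**Corollary 1.** *Let $q\le0.9$ and $T\ge q^{-2}\max\{1,k/R\}$. Then $c\Psi/L\le V_T\le C\sqrt{L\Lambda}\,\Psi$. If also $R\ge C_0\Lambda\min\{N,kL/q\}$, then*
$$c\,\Psi\le V_T\le C\,\Psi.$$

*Proof.* Theorem 5.2 gives $V_T\le C(\Psi+\frac kq\sqrt{L\Lambda})$. Theorem 5.1 gives $V_T\ge c\Psi$ when $R\ge C_0NL$. For smaller $R$, the last term of $\Psi$ is at most $CkL/q$. This proves the first statement.

If $R\ge C_0\Lambda N$, then $R\ge C_0NL$ and $\frac kq\sqrt{L\Lambda}\le C\Psi$. If $R\ge C_0\Lambda kL/q$, then $kL/q\le\frac kq\sqrt{L\Lambda}\le C\sqrt{kR/q}$. In both cases the bounds match. ∎

We now return to the policies of [1]. For $k\le N/2$, their regret bounds are
$$2\sqrt{2k\sum_{t,i}(r_{t,i}-\tilde r_{t,i})^2}\quad\text{(OBC)},\qquad2\sum_i\sqrt{\sum_t(r_{t,i}-\tilde r_{t,i})^2}\quad\text{(PCOC)}.$$
In our model, $\sum_i\operatorname{Var}(\tilde r_{t,i})=R(1-q^2)(1-1/N)$ for every batch. Fix $q\le0.9$ and evaluate the OBC bound at the expected squared error, as in [1]. The result is at least of order $\sqrt{kRT}$. Since $kL\le N$, the minimax regret for large batches is of order $\sqrt{kR}$. The gap is at least of order $\sqrt T$, and it is not only an effect of the analysis.

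**Theorem 5.6.** *Let $N=2$, $k=1$, $q<1$, and let $R$ be even. With the tunings of [1], both OBC and PCOC satisfy*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\sqrt{RT}}\ge\frac{\sqrt{1-q^2}}{68}.$$

*Proof.* The two coordinates of the prediction error are opposite, so the two policies coincide. They choose $x_{t+1}$ to minimize
$$\sum_{s\le t}\frac{\sigma_s}2\|x-x_s\|^2-\langle r_{1:t}+\tilde r_{t+1},x\rangle,\qquad\text{where }\ \Sigma_t=\sum_{s\le t}\sigma_s=2\sqrt{\sum_{s\le t}(r_{s,1}-\tilde r_{s,1})^2}.$$
(For PCOC, this is the cumulative regularizer used in its regret proof.) When $\Sigma_t>0$, let $b_t=\sum_{s\le t}\sigma_sx_{s,1}/\Sigma_t$. Then $x_{t+1,1}$ is the projection of $b_t+g_t/(2\Sigma_t)$ on $[0,1]$, where $g_t$ is the first entry of $r_{1:t}+\tilde r_{t+1}$ minus the second.

Use the batch $(R/2,R/2)$ for $n=\lfloor T/2\rfloor$ slots. All states have the same cost there. Afterwards, request only one file, chosen uniformly at random. The optimum has no misses in this second phase.

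At $t=n+j-1$ we have $|g_t|\le Rj$ and $|b_t-b_n|\le(\Sigma_t-\Sigma_n)/\Sigma_t\le2Rj/\Sigma_n$. Thus $|x_{n+j,1}-b_n|\le3Rj/\Sigma_n$. Conditionally on the first phase, the policy has at least $R/4$ expected misses in each slot $n+j$ with $j\le\Sigma_n/(12R)$. These slots exist because $\Sigma_n\le2R\sqrt n$.

Hence $\mathcal R_T\ge\mathbb E\Sigma_n/48-R/4$. By the law of large numbers and bounded convergence, $\mathbb E\Sigma_n/\sqrt n\to\sqrt{R(1-q^2)}$. Since $48\sqrt2<68$, the claim follows. ∎

### 5.4 Batch Selection

Keep the assumptions $q\le0.9$ and $T\ge q^{-2}\max\{1,k/R\}$, and let $R^*=\min\{N,k/q\}$. Up to logarithmic factors, Corollary 1 says that the minimax regret is
$$\frac kq\max\Big\{1,\sqrt{R/R^*}\Big\}.$$
A cache can thus update only once every $R^*$ requests and retain, up to logarithmic factors, the best regret available with single requests. Beyond $R^*$, every policy pays a factor $\sqrt{R/R^*}$. A less accurate predictor allows larger batches, until $R^*$ reaches the catalog size.

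For fixed $q$ and a trace of $n=RT$ requests, the minimax regret in the large-batch range of Corollary 1 is $\Theta(\sqrt{kn/T})$. In this range the number of updates matters, although the bounds of [1] remain at least of order $\sqrt n$ for every batch size.

## 6. Conclusions

We determined the price of batching for a predictor that errs independently on each request. For $q\le0.9$ and $T\ge q^{-2}\max\{1,k/R\}$, our bounds agree up to universal constants for large batches, and up to logarithmic factors for all batch sizes. The optimal regret grows with the square root of the batch size rather than with that of the trace length.

The results concern expected regret and unit costs, and TUC needs the exact value of $q$. The guarantees of [1], in contrast, hold for arbitrary predictions. Our constants are large, and we have not evaluated TUC experimentally. Closing the logarithmic gap for small batches and attaining the same rate with an unknown $q$ remain open.
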